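# Finite-sample dominance among varying kernel density estimators on $\mathbb R_+$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mnatsakanov and Sarkisian (2012) introduced an inverse gamma kernel density estimator $f^*_\alpha$ and a modification $\widehat f_\alpha$ designed to reduce its bias. We compare them exactly over all square integrable densities with $\mathbf E(1/X)<\infty$. For every integer $\alpha\ge2$, the unmodified estimator has smaller integrated squared bias and smaller integrated variance, for every such density and every sample size. For $\alpha=1$ the bias inequality fails. We also determine, apart from the two endpoints, the interval of constants $\delta$ for which a log-normal kernel with precision $\alpha+\delta$ dominates $f^*_\alpha$ for all large $\alpha$.

*AMS subject classification:* primary 62G07; secondary 62C15, 42A82

*Keywords:* Varying kernel density estimator; Mean Integrated Squared Error; Dominance; Mellin transform; Positive definite function

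## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations with probability density function (pdf) $f$ on $\mathbb R_+=(0,\infty)$. A varying kernel density estimator (vKDE) with a real kernel $L\in L_2(\mathbb R_+)$ has the form

$$f_L(x)=\frac1n\sum_{i=1}^n\frac1{X_i}L\Big(\frac x{X_i}\Big).$$

Mnatsakanov and Sarkisian (2012) proposed two such estimators, $f^*_\alpha$ and $\widehat f_\alpha$, with the respective kernels

$$L^*_\alpha(w)=\frac{(\alpha w)^\alpha e^{-\alpha w}}{\Gamma(\alpha)},\qquad L_\alpha(w)=\frac{(\alpha w)^{\alpha+1}e^{-\alpha w}}{\Gamma(\alpha+1)}.$$

The first arises from a moment inversion formula. The second removes the term containing $f'$ from the asymptotic bias, and it is the one those authors recommend for small samples. Nevertheless, $f^*_\alpha$ has the smaller Mean Integrated Squared Error (**MISE**) in all eight settings of their Table 1. Is this an accident of the two simulated densities?

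Comparisons of asymmetric kernels have relied on leading asymptotic terms and on simulation. See Hoffmann and Jones (2015), Igarashi (2016), Kakizawa and Igarashi (2017), and Geenens (2021), who developed the Mellin transform theory of vKDEs. The closest exact result known to us is that of Cline (1988). He showed that an ordinary kernel is admissible, over all densities and sample sizes, precisely when its Fourier transform takes values in $[0,1]$. There a kernel is improved at each frequency separately. That method cannot order $f^*_\alpha$ and $\widehat f_\alpha$, because each has the smaller bias at some frequencies.

We say that one estimator *dominates* another if its **MISE** is strictly smaller for every $n\ge1$ and every pdf $f\in L_2$ with $\mathbf E(1/X_1)<\infty$. We prove that, for integer $\alpha$, the estimator $f^*_\alpha$ dominates $\widehat f_\alpha$ if and only if $\alpha\ge2$. Dominance also holds for all real $\alpha\ge4$. In these cases the modification increases the integrated squared bias itself. The reason is the nonnegativity of $f$, which forces a gain at low frequencies that outweighs any loss at high frequencies. By the same mechanism, $f^*_\alpha$ is in turn dominated for large $\alpha$ by a log-normal vKDE, which no vKDE dominates.

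Section 2 contains the assumptions and tools. The biases are compared in Section 3, and the **MISE** results are proved in Section 4. Section 5 returns to the two simulated examples.

## 2. Preliminaries and assumptions

Let $\mathcal F$ be the class of pdfs $f\in L_2(\mathbb R_+)$ such that

$$C_0=\int_0^\infty\frac{f(x)}x\,dx<\infty .$$

For $f\in L_2$, this is exactly the condition for the two estimators to have finite **MISE**. Throughout, $s=\frac12+it$, and integrals without limits are over $\mathbb R$. Put

$$\varphi(t)=\mathbf EX_1^{s-1},\qquad K_L(t)=\int_0^\infty w^{s-1}L(w)\,dw,$$

the latter in the $L_2$ sense. Then $|\varphi|^2<C_0$, and $\varphi$ is the Fourier transform of the nonnegative function $g(v)=e^{v/2}f(e^v)$.

The Mellin transform of $f_L$ is $K_L(t)\,n^{-1}\sum X_i^{s-1}$. As in Watson and Leadbetter (1963), Plancherel's theorem gives the integrated squared bias and the integrated variance, whose sum is the **MISE**:

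$$\mathbf{ISB}\{f_L\}=\frac1{2\pi}\int|1-K_L|^2|\varphi|^2dt,\qquad \mathbf{IV}\{f_L\}=\frac1{2\pi n}\int|K_L|^2(C_0-|\varphi|^2)\,dt. \tag{2.1}$$

For $f^*_\alpha$ and $\widehat f_\alpha$ the multipliers $K_L$ are, respectively,

$$K(t)=\frac{\Gamma(\alpha+s)}{\alpha^s\Gamma(\alpha)},\qquad \widehat K(t)=\Big(1+\frac s\alpha\Big)K(t). \tag{2.2}$$

Part (a) of the next lemma is a form of Wiener's classical argument for functions with nonnegative Fourier coefficients; see Shapiro (1975).

**Lemma 2.1.** (a) *Let $q$ be real, continuous and positive definite, let $T>0$, and put $p(t)=2q(t)-q(t-T)-q(t+T)$. Then $\int p|\varphi|^2dt\ge0$ for all $f\in\mathcal F$.*

(b) *Let $D$ be bounded, even and continuous. Suppose that $\sum|c_k|^2D(kT)<0$ for some nonnegative trigonometric polynomial $P(v)=\sum c_ke^{ikTv}$. Then $\int D|\varphi|^2dt<0$ for some smooth pdf with compact support in $\mathbb R_+$.*

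**Proof.** (a) By Bochner's theorem, $q(t)=\int e^{itv}d\nu(v)$ for a finite measure $\nu\ge0$. Hence

$$\int p|\varphi|^2dt=4\pi\iint(1-\cos Tv)\,g(w)g(w+v)\,dw\,d\nu(v)\ge0 .$$

(b) Fix a smooth, compactly supported $\zeta\ge0$, not identically zero. The Fourier transform of $g_N(v)=P(v)\zeta(v/N)$ is $N\sum c_k\hat\zeta(N(t+kT))$. Therefore

$$\frac1N\int D|\hat g_N|^2dt\to\|\hat\zeta\|_{L_2}^2\sum|c_k|^2D(kT)<0 .$$

Take $f(x)$ proportional to $x^{-1/2}g_N(\log x)$ with $N$ large. □

Write $K=\rho e^{i\theta}$, with $\theta$ continuous and $\theta(0)=0$. For $t\ge0$ put $y=t/\alpha$ and

$$A(y)=y\arctan y-\tfrac12\log(1+y^2),\qquad B(y)=\tfrac y2\log(1+y^2)+\arctan y-y,$$

so that $A'(y)=\arctan y$ and $B'(y)=\frac12\log(1+y^2)$. Let $\theta_0(t)=\alpha B(y)$. Binet's formula and the duplication formula (Olver et al., 2010, Chapter 5) give, for $\alpha\ge1$,

$$\log K(t)=-\alpha A(y)+i\theta_0(t)-\mu-R(t),\qquad \frac{0.08}\alpha\le\mu\le\frac1{12\alpha}. \tag{2.3}$$

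Here $\mu$ depends only on $\alpha$, and

$$R(t)=\int_0^\infty b(v)e^{-(\alpha+it)v}dv,\qquad b(v)=\frac1{v^2}-\frac1{2v\sinh(v/2)} .$$

The function $b$ decreases from $1/24$ to $0$, because $4b(2z)=(\sinh z-z)/(z^2\sinh z)$ is a ratio of power series whose coefficient ratios decrease. Consequently,

$$|R^{(k)}|\le\frac{k!}{24\alpha^{k+1}},\qquad 0\le\theta-\theta_0\le\min\Big\{\frac1{24\alpha},\frac1{12t}\Big\}. \tag{2.4}$$

The product formula $\rho(t)=\rho(0)\prod_{j\ge0}\{1+t^2/(\alpha+j+\frac12)^2\}^{-1/2}$ shows that $\rho$ decreases on $[0,\infty)$. Together with (2.3), it gives

$$\rho(t)\ge\rho(0)e^{-t^2/(2\alpha)},\qquad 1-\frac1{8\alpha}\le\rho(0)\le1. \tag{2.5}$$

Moreover, $\rho$ is log-concave. Indeed, $(\log\rho)''=-\operatorname{Re}\psi'(\alpha+s)$, where $\psi=\Gamma'/\Gamma$. The harmonic function $\operatorname{Re}\psi'(z)$ equals $\pi^2/(2\cosh^2\pi t)$ at $z=\frac12+it$ and vanishes at infinity in $\operatorname{Re}z\ge\frac12$, so it is positive in that half-plane.

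Stirling's series also gives, uniformly for $|s|\le\alpha/2$ as $\alpha\to\infty$,

$$\log K(t)=-\frac{|s|^2}{2\alpha}+\frac{it|s|^2}{6\alpha^2}+\frac{|s|^4}{12\alpha^3}+O\Big(\frac{|s|^5}{\alpha^4}\Big). \tag{2.6}$$

Finally, on $(0,3]$,

$$B(y)/y^3\text{ decreases},\qquad B(y)/y^2\text{ increases},\qquad B\text{ is log-concave}. \tag{2.7}$$

The first claim holds because $B'(y)/y^2$ decreases. For the second, $E=yB'-2B$ satisfies $E(0)=E'(0)=0$, is convex on $[0,1]$ and concave on $[1,3]$, and has $E(3)=6-2\arctan3-\frac32\log10>0$. Thus $E>0$ on $(0,3]$. The third claim follows from $2B\le yB'$ and $yB''\le2B'$.

## 3. Integrated squared bias

By (2.1) and (2.2),

$$\mathbf{ISB}\{\widehat f_\alpha\}-\mathbf{ISB}\{f^*_\alpha\}=\frac1{2\pi}\int D|\varphi|^2dt, \tag{3.1}$$

where $D$ is the even function

$$D=\frac{\rho^2}\alpha\Big(1+\frac{|s|^2}\alpha\Big)-h,\qquad h=\frac2\alpha\operatorname{Re}(sK).$$

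Our aim is to find a function $p$ as in Lemma 2.1(a) with $p\le D$.

For $t>0$ we have $h=a\sin\omega$, where

$$a=\frac{2|s|\rho}\alpha,\qquad \omega=\theta-\pi-\arctan\frac1{2t}.$$

By (2.4),

$$\theta_0-\pi-\frac1{2t}\le\omega<\theta_0-\pi,\qquad t\ge1. \tag{3.2}$$

Assume $\alpha\ge2$, define $t_1=\alpha y_1$ by $\theta_0(t_1)=\pi$, and put $\lambda=6/t_1$. For $\alpha=2$ we have $2.88<y_1<2.89$. As $\alpha$ grows, $y_1$ decreases and $t_1=\pi y_1/B(y_1)$ increases. Using (2.7), the monotonicity of $A'(y)/y$, and $B(y)\le y^2/4$, we obtain

$$y_1<2.89,\quad t_1>5.76,\quad t_1^2\ge4\pi\alpha,\quad t_1B'(y_1)\ge2\pi,\quad t_1A'(y_1)>7.12. \tag{3.3}$$

The last quantity is smallest at $\alpha=2$, where it exceeds $5.76\arctan2.88$.

**Lemma 3.1.** *Let $\alpha\ge2$. The set $I=\{t\ge t_1:0<\omega(t)<\pi\}$ is an interval on which $(\log h)''\le-\lambda^2$. If $T$ maximizes $h$ on $I$ and $m=h(T)$, then $\omega(T)<\pi/2$, $6<\lambda T<7.66$, and*

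$$h(t)\le m\operatorname{sech}\lambda(t-T),\qquad t\ge t_1. \tag{3.4}$$

**Proof.** Let $t\ge t_1$ and $\ell=B'(y)$, so that $\ell\ge2\pi/t_1$. By (2.4) and (3.3), $|R'|\le0.061/t_1$ and $|R''|\le0.35/t_1^2$. Hence

$$\omega'\ge\ell-|R'|\ge0.99\ell>\lambda,$$

$$|\omega''|\le\frac t{\alpha^2+t^2}+\frac1{t^3}+|R''|\le\frac{2\ell}{t_1}+\frac{0.53}{t_1^2}\le0.34\ell^2 .$$

In particular, $I$ is an interval. Since $a$ is log-concave for $t\ge\frac12$,

$$-(\log a)'(t)\ge A'(y_1)-\frac{1.061}{t_1}>\lambda,\qquad t\ge t_1. \tag{3.5}$$

On $I$ we therefore have

$$(\log h)''\le-\omega'^2(1+\cot^2\omega)+\omega''\cot\omega\le-\omega'^2+\frac{\omega''^2}{4\omega'^2}\le-0.95\ell^2\le-\lambda^2 .$$

As $a$ decreases, $\omega(T)<\pi/2$. Thus $\lambda(T-t_1)\le\omega(T)-\omega(t_1)<\pi/2+1/(2t_1)<1.66$.

Between $t_1$ and $I$, (3.4) holds because $h\le0$. On $I$ it follows from $e^{-z^2/2}\le\operatorname{sech}z$. At the point of $I$ where $\omega=\pi/2$ we have $h=a$. Beyond this point $h\le a$, and by (3.5) $\log a$ decreases faster than $\log\operatorname{sech}\lambda(t-T)$. □

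Put

$$\varepsilon=\frac{2\cosh(\lambda T-6)}{\cosh6},\qquad M=\frac m{1-\varepsilon}.$$

Lemma 3.1 gives $\varepsilon<0.028$.

For small $\alpha$ we need the values in Table 1. The amplitudes come from the identity

$$\rho^2(t)=\frac{\pi\prod_{j=0}^{\alpha-1}\{(j+\frac12)^2+t^2\}}{\alpha\,\Gamma(\alpha)^2\cosh\pi t},\qquad\alpha\in\mathbb N. \tag{3.6}$$

The phases and their derivatives come from Stirling's series for $\log\Gamma(z)$, $z=\alpha+s$, taken through the term $1/(12z)$, and from its derivative. At these points the truncation errors are below $10^{-4}$ (Olver et al., 2010, §5.11(ii)).

**Table 1.** Rounded values used in the proofs.

| $\alpha$ | $t$ | $\omega(t)$ | $a(t)$ | $h(t)$ | $(\log h)'(t)$ |
|---|---|---|---|---|---|
| 1 | 4.8 | 0.9597 | 0.06206 | 0.05082 | not used |
| 2 | 6.5 | 0.7873 | 0.01849 | 0.01310 | 0.111 |
| 3 | 8 | 0.8096 | 0.007374 | 0.00534 | −0.083 |

**Lemma 3.2.** *If $\alpha\in\{2,3\}\cup[4,\infty)$, then $\alpha^2M<0.056$ and $2M<D(0)$.*

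**Proof.** By (2.5),

$$\alpha^2D(0)=\alpha\rho(0)\Big\{\rho(0)\Big(1+\frac1{4\alpha}\Big)-1\Big\}\ge\frac18\Big(1-\frac1{8\alpha}\Big)\Big(1-\frac1{4\alpha}\Big). \tag{3.7}$$

*The case $\alpha\ge4$.* Put $y=T/\alpha$. By (3.2), $\alpha B(y)<3\pi/2+0.09$. Since $B(2.55)>1.21$, we have $y<2.55$. By (2.3), (2.4) and $T^2\ge4\pi\alpha$,

$$a(T)\le2y\exp\Big\{-\alpha A(y)+\frac1{8T^2}+\frac1{24\alpha}-\mu\Big\}\le2ye^{-\alpha A(y)} .$$

For $c>0$ let

$$k(c)=\max_{0\le z\le\pi}e^{-cz}\sin z=\frac{e^{-c\operatorname{arccot}c}}{\sqrt{1+c^2}}\le\frac1{ec}.$$

If $A(y)>cB(y)$, then (3.2) and the bound $\alpha^2e^{-\alpha z}\le4e^{-2}z^{-2}$ yield

$$\alpha^2m\le2yk(c)e^{-c\pi}\alpha^2e^{-\alpha\{A(y)-cB(y)\}}\le\frac{8k(c)e^{-2-c\pi}\,y}{\{A(y)-cB(y)\}^2}. \tag{3.8}$$

If $y\le1.5$, take $c=2/y$. The function $E_1=yA-2B-y^3/6$ vanishes at $0$ with its first two derivatives. Also,

$$E_1'''=\frac{y^2(1-y^2)}{(1+y^2)^2},\qquad E_1''(1.5)=2\arctan\tfrac32-\tfrac6{13}-\tfrac32>0 .$$

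Hence $E_1\ge0$ on $[0,1.5]$, that is, $A-cB\ge y^2/6$. So (3.8) is at most $144e^{-3}y^{-2}e^{-2\pi/y}<0.049$.

If $1.5\le y\le2.55$, take $c=1.2$. Then $A-cB$ is concave on this interval, and its endpoint values exceed $0.4447$ and $0.585$. Hence $A-cB\ge0.127(y+2)\ge0.127\sqrt{8y}$. As $8k(c)e^{-2-c\pi}<0.00695$, (3.8) is less than $0.054$.

In both ranges $\alpha^2M<0.054/0.972<0.056$, whereas (3.7) gives $\alpha^2D(0)>0.113$.

*The cases $\alpha=2,3$.* The point $t$ in Table 1 lies in $I$, by (3.2). With $d=(\log h)'(t)$, Lemma 3.1 implies

$$m\le h(t)e^{d^2/(2\lambda^2)},\qquad|T-t|\le|d|/\lambda^2 .$$

For $\alpha=3$ we have $\lambda>6/8$, so $m<0.0054$ and $9M<0.05$. By (3.7), $9D(0)>0.109$.

For $\alpha=2$ we have $1.03<\lambda<1.042$, $h(t)<0.01311$ and $|d|<0.112$. Thus $m<0.0132$, $T<6.61$ and $\varepsilon<0.0142$, so that $M<0.0134$. On the other hand,

$$D(0)=\frac{81\pi}{512}-\frac38\sqrt{\frac\pi2}>0.0270. \qquad\square$$

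**Lemma 3.3.** *Let $\alpha\in\{2,3\}\cup[4,\infty)$, $q(t)=M\operatorname{sech}\lambda t$ and $p(t)=2q(t)-q(t-T)-q(t+T)$. Then $D\ge p$ on $\mathbb R$, and $D(0)>p(0)$.*

**Proof.** It suffices to consider $t\ge0$. The ratio $2q(t)/q(t-T)$ decreases in $t$ and equals $\varepsilon$ at $t_1$. So for $t\ge t_1$, (3.4) gives

$$p(t)\le-(1-\varepsilon)q(t-T)\le-h(t)\le D(t).$$

For $0.7t_1\le t\le t_1$, the same ratio is at most $2\cosh3.46/\cosh4.2<1$, so $p\le0$. Here $0.343\pi\le\theta_0\le\pi$ by (2.7). Hence $-\pi<\omega<0$ by (3.2), and $D\ge-h\ge0$.

Now let $t\le0.7t_1$. By (2.4) and (2.7), $0\le\theta_0\le\theta\le0.49\pi+1/48<\pi/2$. Write $\alpha D=\rho J$, where

$$J=\rho\,(1+|s|^2/\alpha)-\cos\theta+2t\sin\theta .$$

Put $r=t^2/(2\alpha)$, $V=4t\theta_0/\pi$ and $J_0=J(0)$. By (2.5), $\rho(0)>0.93$, $0<J_0\le\frac18$, and

$$J\ge\{1+J_0+2\rho(0)r\}e^{-r}-1+V. \tag{3.9}$$

For $r\le\frac12$ we have $e^r+J_0e^{2r}\le1+J_0+2\rho(0)r$, because the left side is convex and the inequality holds at both endpoints. Thus $J\ge J_0e^r$, and (2.5) gives $D(t)\ge D(0)>2M\ge p(t)$.

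It remains to treat $\sqrt\alpha\le t\le0.7t_1$. We first show that $J\ge V/2$ there. If $\frac12\le r\le2$, then $y^2\le2$ and $B(y)/y^3\ge B(\sqrt2)/2^{3/2}>\frac19$. So $t\theta_0\ge4r^2/9$ and $V\ge r^2/2$. Since $e^{-r}\ge(2-r)/e$, the first term of (3.9) is at least

$$0.93e^{-1}(1+2r)(2-r)\ge1-r^2/4\ge1-V/2 .$$

If $r\ge2$, then $V\ge2$ because $V$ increases, and again $J\ge V/2$.

As $p(t)\le4Me^{-\lambda t}$, it now suffices to prove

$$W(t):=t\rho(t)\theta_0(t)e^{\lambda t}\ge2\pi\alpha M,\qquad\sqrt\alpha\le t\le0.7t_1 .$$

The function $W$ is log-concave on this interval, so only the endpoints need checking. At the left endpoint, $\lambda\sqrt\alpha>2/\sqrt\alpha$ and $e^{2/\sqrt\alpha}\ge e^2/\alpha$. By Lemma 3.2,

$$W(\sqrt\alpha)\ge\frac{0.93e^{3/2}}{9\alpha}>\frac{0.46}\alpha>2\pi\alpha M .$$

At the right endpoint,

$$W(0.7t_1)\ge0.7\cdot0.343\,\pi e^{4.2}\,t_1\rho(t_1)>50\,t_1\rho(t_1),$$

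whereas $2\pi\alpha M\le2\pi\alpha\,a(t_1)/0.972<14\,t_1\rho(t_1)$. □

**Theorem 3.1.** *If $\alpha\in\{2,3\}\cup[4,\infty)$, then*

$$\mathbf{ISB}\{f^*_\alpha\}<\mathbf{ISB}\{\widehat f_\alpha\}\qquad\text{for every }f\in\mathcal F.$$

*If $\alpha=1$, the opposite strict inequality holds for some smooth pdf with compact support in $\mathbb R_+$.*

**Proof.** The hyperbolic secant is positive definite, and $\varphi(0)>0$. So Lemmas 3.3 and 2.1(a) give $\int D|\varphi|^2dt>\int p|\varphi|^2dt\ge0$, and (3.1) applies.

Let $\alpha=1$. Then $D(0)=5\pi/16-\sqrt\pi/2<0.0956$. Table 1 and (3.6) give $D(4.8)<-0.0497$. By (3.6) again, $|D(t)|\le6t^2e^{-\pi t/2}$ for $t\ge9.6$, so $\sum_{k\ge2}|D(4.8k)|<0.0002$. Therefore

$$\sum_{k\in\mathbb Z}D(4.8k)<0.0956-0.0994+0.0004<0 .$$

Apply Lemma 2.1(b) with $T=4.8$ and the Fejér coefficients $c_k=(1-|k|/j)_+$, where $j$ is large. □

**Remark 3.1.** For every $\alpha$, $D(t)<0$ at all large $t$ with $\sin\omega(t)=1$. The inequality of Theorem 3.1 is therefore false if $f$ may change sign. For ordinary kernels on $\mathbb R$ that integrate to one, nonnegativity of $f$ gives no such help. There the analogue of $D$ vanishes at $0$, and the argument of Lemma 2.1(b) with $P(v)=1+\cos Tv$ shows that a bias inequality for all densities requires $D\ge0$ everywhere.

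## 4. MISE and dominance

### 4.1. Comparison of $f^*_\alpha$ and $\widehat f_\alpha$

**Theorem 4.1.** *For a positive integer $\alpha$, the estimator $f^*_\alpha$ dominates $\widehat f_\alpha$ if and only if $\alpha\ge2$. Dominance also holds for every real $\alpha\ge4$.*

**Proof.** Since $|\widehat K|>|K|$ and $|\varphi|^2<C_0$, (2.1) gives $\mathbf{IV}\{f^*_\alpha\}<\mathbf{IV}\{\widehat f_\alpha\}$. Combine this with Theorem 3.1. For $\alpha=1$, take the pdf supplied by that theorem and let $n\to\infty$. The variances tend to zero, while the biases do not depend on $n$. □

In particular, $f^*_\alpha$ remains strictly better when each estimator uses its own optimal integer $\alpha\ge2$. To measure the gain, assume that $f$ is twice continuously differentiable, with

$$C_1=\int_0^\infty\{x^2f''(x)\}^2dx<\infty,\qquad C_2=\int_0^\infty\{xf'(x)\}^2dx<\infty. \tag{4.1}$$

**Theorem 4.2.** *If $f\in\mathcal F$ satisfies (4.1), then*

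$$\lim_{n\to\infty}\frac{\min_{\alpha\in\mathbb N}\mathbf{MISE}\{f^*_\alpha\}}{\min_{\alpha\in\mathbb N}\mathbf{MISE}\{\widehat f_\alpha\}}=\Big(1-\frac{2C_2}{C_1}\Big)^{1/5}.$$

*The possible values of this limit form the interval $(9^{-1/5},1)$.*

**Proof.** By Plancherel's theorem, $2\pi C_1=\int|s(s+1)|^2|\varphi|^2dt$ and $2\pi C_2=\int|s|^2|\varphi|^2dt$. By (2.2) and (2.6), as $\alpha\to\infty$,

$$\alpha(K-1)\to\tfrac12s(s-1),\qquad\alpha(\widehat K-1)\to\tfrac12s(s+1).$$

Both sequences are $O(|s|^2)$ uniformly: use (2.6) when $|s|^2\le\alpha$, and $|K|\le1$ otherwise. Since $|s-1|^2=|s+1|^2-2$, dominated convergence yields

$$\mathbf{ISB}\{f^*_\alpha\}\sim\frac{C_1-2C_2}{4\alpha^2},\qquad\mathbf{ISB}\{\widehat f_\alpha\}\sim\frac{C_1}{4\alpha^2}.$$

Both kernels have squared $L_2$-norm asymptotic to $\sqrt\alpha/(2\sqrt\pi)$. So both integrated variances are asymptotic to $C_0\sqrt\alpha/(2n\sqrt\pi)$, uniformly in $n$. The minimizing $\alpha$ tends to infinity, because the **ISB** is positive for each fixed $\alpha$. Minimizing the sums gives the limit.

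Finally, $|s-1|^2/|s+1|^2\in(\frac19,1)$ for $t\ne0$, so the limit lies in the stated interval. If $\log X_1$ is normal with variance $\sigma^2$, then

$$|\varphi(t)|^2=C_0e^{-\sigma^2|s|^2}. \tag{4.2}$$

For these densities $1-2C_2/C_1$ is continuous in $\sigma$, with limits $1$ at $0$ and $\frac19$ at $\infty$. □

**Remark 4.1.** The mean squared error of $f^*_\alpha$ in Theorem 3.2 of Mnatsakanov and Sarkisian (2012) suggests the opposite ordering. That expression omits the cross term $x^3f'(x)f''(x)$ of the squared bias, whose integral is $-\frac32C_2$.

### 4.2. Comparison with a log-normal kernel

Let $\widetilde f_\beta$ be the vKDE with kernel

$$L(w)=\sqrt{\frac\beta{2\pi}}\,\frac1w\exp\Big\{-\frac\beta2\Big(\log w-\frac1{2\beta}\Big)^2\Big\}.$$

This estimator is a pdf, and its kernel is a limiting case of those in Geenens (2021). Its multiplier is $G(t)=e^{-|s|^2/(2\beta)}$. For $\beta=\alpha+\delta$ with $\delta$ fixed, $\widetilde f_\beta$ and $f^*_\alpha$ have the same leading bias and variance terms, so first-order theory does not separate them. Define

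$$\Delta(u)=\frac u6-\frac{u^2}{36(1-e^{-u/2})},\qquad\delta_0=\max_{u>0}\Delta(u).$$

Since $\Delta(3)>0.178$ and $\Delta(u)<u/6-u^2/36\le\frac14$, we have $0.178<\delta_0<\frac14$. Numerically, $\delta_0\approx0.1782$.

**Theorem 4.3.** *Fix $\delta\in\mathbb R$.*

(a) *If $\delta_0<\delta<\frac14$, then $\widetilde f_{\alpha+\delta}$ dominates $f^*_\alpha$ for all $\alpha\ge\alpha_0$, where $\alpha_0$ depends only on $\delta$.*

(b) *If $\delta\notin[\delta_0,\frac14]$, then for every sufficiently large $\alpha$ there are $f\in\mathcal F$ and $n$ for which $f^*_\alpha$ has strictly smaller **MISE** than $\widetilde f_{\alpha+\delta}$.*

(c) *No vKDE dominates $\widetilde f_\beta$, for any $\beta>0$.*

**Proof.** Let $\beta=\alpha+\delta$, $D_1=2(G-\operatorname{Re}K)$ and

$$D_\infty=|1-K|^2-(1-G)^2=(G-\rho)(2-G-\rho)+2\rho(1-\cos\theta).$$

By (2.1),

$$2\pi\big[\mathbf{MISE}\{f^*_\alpha\}-\mathbf{MISE}\{\widetilde f_\beta\}\big]=\Big(1-\frac1n\Big)S_\infty+\frac1nS_1, \tag{4.3}$$

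where

$$S_\infty=\int D_\infty|\varphi|^2dt,\qquad S_1=C_0\int(\rho^2-G^2)\,dt+\int D_1|\varphi|^2dt .$$

Put $u=|s|^2/\alpha$, and let $t_*>0$ correspond to $u=12\log\alpha$. By (2.6), uniformly for $|t|\le t_*$,

$$\log\frac G\rho=\frac u{2\alpha}\Big\{\delta-\frac u6+O(\alpha^{-1/3})\Big\},\qquad\theta^2=\frac{u^2}\alpha\Big\{\frac u{36}+O(\alpha^{-1/3})\Big\},$$

and both $\rho$ and $G$ are $e^{-u/2}\{1+O(u(1+u)/\alpha)\}$. With $\gamma=9-36\delta$, it follows that, uniformly on this range,

$$D_\infty=\frac u\alpha e^{-u/2}(1-e^{-u/2})\{\delta-\Delta(u)+o(1)\}, \tag{4.4}$$

$$D_1=\frac u{36\alpha}e^{-u/2}\{(u-3)^2-\gamma+o(1)\},\qquad\rho^2-G^2=\frac u\alpha e^{-u}\Big\{\frac u6-\delta+o(1)\Big\}. \tag{4.5}$$

The functions $\rho$ and $G$ are log-concave, close to $1$ at $0$, and $O(\alpha^{-6})$ at $t_*$. Hence, for large $\alpha$,

$$|D_\infty|+|D_1|+|\rho^2-G^2|\le C\alpha^{-6}e^{-(|t|-t_*)/t_*},\qquad|t|\ge t_*. \tag{4.6}$$

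None of these estimates involves $f$ or $n$. Substituting $t=\sqrt\alpha\,\tau$ in (4.5) and using (4.6), we obtain

$$36\sqrt\alpha\int(\rho^2-G^2)\,dt\to\frac{\sqrt\pi}2\gamma, \tag{4.7}$$

$$36\sqrt\alpha\int(-D_1)_+\,dt\to Q:=\int_0^\infty\sqrt u\,e^{-u/2}\{\gamma-(u-3)^2\}_+\,du .$$

(a) By (4.4), for large $\alpha$ we have $D_\infty>0$ on $[-t_*,t_*]$, and $D_\infty\ge c\alpha^{-3}$ on $[-1,1]$ with $c>0$. Lemma 2.1(a) with $q(t)=(1-|t|)_+$ shows that the integral of $|\varphi|^2$ over any unit interval is at most $2\int_{-1}^1|\varphi|^2dt$. Summing (4.6) over unit intervals gives

$$S_\infty\ge\{c\alpha^{-3}-O(\alpha^{-5})\}\int_{-1}^1|\varphi|^2dt>0 .$$

Next, $0<\gamma<2.6$. For $u=3+w$ we have $\sqrt u\,e^{-u/2}\le\sqrt3\,e^{-3/2}(1+w/6)e^{-w/2}$. The power series of the even part of $(1+w/6)e^{-w/2}$ shows that this part is at most $1+w^2/24$. Thus

$$Q\le\frac43\sqrt3\,e^{-3/2}\gamma^{3/2}\Big(1+\frac\gamma{120}\Big)<0.85\gamma<\frac{\sqrt\pi}2\gamma .$$

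Since $|\varphi|^2\le C_0$, (4.7) now gives $S_1>0$ for all $f\in\mathcal F$ once $\alpha$ is large. Part (a) follows from (4.3).

(b) If $\delta<\delta_0$, fix $u_0$ with $\Delta(u_0)>\delta$, and let $T>0$ correspond to $u=u_0$. By (4.4), $\alpha D_\infty(T)$ has a negative limit, while $D_\infty(0)=O(\alpha^{-3})$. For large $\alpha$, Lemma 2.1(b) with $P(v)=1+\cos Tv$ gives an $f$ with $S_\infty<0$. Now take $n$ large.

If $\delta>\frac14$, then $\int(\rho^2-G^2)\,dt<0$ for large $\alpha$, by (4.7). By (4.2), $S_1<0$ for a log-normal pdf with $\sigma$ large enough. Now take $n=1$.

(c) Take $n=1$ and a log-normal pdf with $\sigma^2=1/(2\beta)$, so that $|\varphi|^2=C_0G$. Then (2.1) becomes

$$\mathbf{MISE}\{f_L\}=\|f\|_{L_2}^2+\frac{C_0}{2\pi}\int\big(|K_L-G|^2-G^2\big)\,dt .$$

As in Watson and Leadbetter (1963), the unique minimizer is $K_L=G$. □

The proof does not give an explicit $\alpha_0$, and it does not decide the endpoints $\delta=\delta_0$ and $\delta=\frac14$.

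## 5. Examples

Mnatsakanov and Sarkisian (2012) simulated the Log-normal$(0,1)$ and Gamma$(2,1)$ densities and reported values of $\alpha$ between $7$ and $24$. Both densities belong to $\mathcal F$, and Theorem 4.1 covers each of these values.

For the log-normal density $1-2C_2/C_1=17/41$, and for the gamma density $1-2C_2/C_1=5/9$. The limits in Theorem 4.2 are therefore $0.84$ and $0.89$. The corresponding ratios of the reported **MISE** values at $n=800$ are $0.76$ and $0.83$.

In those simulations $\alpha$ was chosen by cross-validation, whereas our theorems concern nonrandom $\alpha$. For a nonrandom integer $\alpha\ge2$, no density in $\mathcal F$ and no sample size reverses the ordering.

## References

Cline, D.B.H., 1988. Admissible kernel estimators of a multivariate density. Ann. Statist. 16, 1421–1427.

Geenens, G., 2021. Mellin–Meijer kernel density estimation on $\mathbb R^+$. Ann. Inst. Statist. Math. 73, 953–977. arXiv:1707.04301.

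Hoffmann, T., Jones, N.S., 2015. Unified treatment of the asymptotics of asymmetric kernel density estimators. arXiv:1512.03188.

Igarashi, G., 2016. Weighted log-normal kernel density estimation. Comm. Statist. Theory Methods 45, 6670–6687.

Kakizawa, Y., Igarashi, G., 2017. Inverse gamma kernel density estimation for nonnegative data. J. Korean Statist. Soc. 46, 194–207.

Mnatsakanov, R., Sarkisian, K., 2012. Varying kernel density estimation on $\mathbb R_+$. Statist. Probab. Lett. 82, 1337–1345.

Olver, F.W.J., Lozier, D.W., Boisvert, R.F., Clark, C.W. (Eds.), 2010. NIST Handbook of Mathematical Functions. Cambridge University Press, Cambridge.

Shapiro, H.S., 1975. Majorant problems for Fourier coefficients. Quart. J. Math. Oxford 26, 9–18.

Watson, G.S., Leadbetter, M.R., 1963. On the estimation of the probability density, I. Ann. Math. Statist. 34, 480–491.
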